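\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}_d}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cLFD}{\mathcal{L}_{\rm FD}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tpos}{t_{\rm pos}}
\newcommand{\op}{{\rm op}}
\newcommand{\dt}{\Delta t}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

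\begin{document}

\title{Quantifying the mixing cost of a matrix friction\\ in Adaptive Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Langevin dynamics (AdL) compensates for gradient noise of unknown covariance by letting the friction evolve in time. Richer frictions correct more covariances, and their cost is usually counted in operations per time step. We ask what they cost in mixing time. For a full friction matrix, we prove that the decorrelation time of the positions, multiplied by the relaxation time of the process, is at least a universal constant times the trace of the covariance of the target. For well conditioned targets in dimension~$d$, we give matching upper bounds along the whole trade-off curve. The best relaxation time is of order~$\sqrt d$, whereas it is of order~1 for scalar or diagonal frictions. Up to a logarithm, the lower bound also holds for extended AdL, for the numerical schemes with actual mini-batches, and for every diffusion whose momenta remain standard Gaussian and independent of the other variables under all constant noise covariances. Finally, we show that the momentum autocorrelation of matrix AdL in high dimension is the Fourier transform of the semicircle law. As a consequence, the speed limit behind our lower bound is sharp, including its constant.
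\end{abstract}

\section{Introduction}

Stochastic gradient samplers replace the gradient of a log-posterior by an estimate computed on a small part of the data~\cite{WT11,CFG14}. In Langevin dynamics, the estimation error heats the momenta. This biases the invariant measure, because the covariance of the error is unknown and the friction cannot be matched to it. Adaptive Langevin dynamics (AdL)~\cite{JL11,Ding14} finds the appropriate friction by feedback.

Sekkat and Stoltz~\cite{SS21} considered scalar, diagonal and matrix valued frictions, and introduced an extended dynamics (eAdL) whose friction matrix depends on the position. They bound the leading bias by the distance from the noise covariance to the space of admissible frictions, so the bound improves when this space is enlarged. Against this gain they weigh the number of additional variables and the linear algebra needed at each step. Our question is whether a larger space of frictions also makes the dynamics itself slower, and if so, whether a better designed thermostat could avoid this.

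Quantitative convergence results for AdL mostly concern a scalar friction. Exponential convergence was obtained with a Lyapunov function in~\cite{Herzog18} and by hypocoercivity in~\cite{LSS20}. Explicit rates are given in~\cite{BLW24}, where scalar AdL is shown to be a nearly optimal lift of overdamped Langevin dynamics for nearly quadratic potentials. Several friction variables are allowed in~\cite{Delande26}, at low temperature and in fixed dimension. As for lower bounds, a second order lift has relaxation time at least of order~$m^{-1/2}$, where~$m$ is the Poincar\'e constant of the target~\cite{EL24}. Langevin dynamics attains this order for log-concave targets~\cite{CLW23}. This lower bound does not involve the dimension, and we are not aware of one which distinguishes a matrix friction from a scalar one.

We consider two time scales: the time~$\tpos$ needed for the positions to decorrelate at equilibrium, and the $L^2$ relaxation time~$\trel \geq \tpos$ of the whole process, which includes the adaptation of the friction. Our main result is that, for AdL with a full friction matrix and constant noise covariance, any target~$\pi$ and any choice of parameters,
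\begin{equation}
\label{eq:main}
\tpos \, \trel \geq \frac{1}{21} \Tr \mathrm{Cov}(\pi).
\end{equation}
For well conditioned targets in dimension~$d$, every point of the curve $\tpos\trel \asymp d$ with $1 \leq \tpos \leq \sqrt d$ is reached by some choice of parameters. The optimal relaxation time is thus of order~$\sqrt d$. Positions can decorrelate in a time of order~1 only if relaxation takes a time at least of order~$d$.

The reason is kinematic. The matrix feedback forces the long time average of~$pp^T$ to be the identity. The particle has speed about~$\sqrt d$, but it can therefore sustain only a speed~1 in any fixed direction, and any excess has to be stored in the friction. We show that such a feedback is present in every diffusion which is exact for all constant noise covariances, in the sense of Section~\ref{sec:exact}. The slowdown can therefore not be avoided within this class.

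Section~\ref{sec:setting} presents the dynamics and the pathwise inequality they share. The lower bounds are proved in Section~\ref{sec:lower}, and the matching upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:semicircle} identifies the high dimensional limit of the momentum autocorrelation. Consequences and open points are discussed in Section~\ref{sec:discussion}, and two technical proofs are given in the appendix.

\section{Adaptive Langevin dynamics and exact thermostats}
\label{sec:setting}

We recall the dynamics of~\cite{SS21} in Section~\ref{sec:dynamics}. In Section~\ref{sec:pathwise} we isolate the only property of their trajectories which the lower bounds use. We show in Section~\ref{sec:exact} that exactness forces this property.

\paragraph{Notation.} The space~$\Sym$ of real symmetric matrices is equipped with the Frobenius product~$S:S'$ and with the order of quadratic forms. We write~$|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and~$|\cdot|_\op$ for the operator norm. The standard Gaussian measure on~$\R^d$ is~$\tau$. A GOE matrix is a random element~$\zeta$ of~$\Sym$ with density proportional to~$\rme^{-|\zeta|^2/2}$. When an invariant probability measure~$\nu$ is fixed, $\|\cdot\|$ and~$\langle\cdot,\cdot\rangle$ refer to~$L^2(\nu)$, also for tensor valued functions, and~$L^2_0(\nu)$ is the subspace of functions with mean zero.

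\subsection{Presentation of the dynamics}
\label{sec:dynamics}

The target is $\pi(d\theta) = \rme^{-V(\theta)}d\theta$ on~$\R^d$. As in~\cite{SS21}, the total noise acting on the momenta is described by
\begin{equation}
\label{eq:A}
A(\theta) = \gamma \Id + \frac{\varepsilon(n)\dt}{2}\Sigma(\theta),
\end{equation}
where~$\gamma>0$ is chosen by the user, $\dt$ is the time step, and~$\varepsilon(n)\Sigma$ is the covariance of the gradient estimator for batches of size~$n$. Matrix AdL, with friction~$\xi_t \in \Sym$ and parameter~$\eta>0$, is
\begin{equation}
\label{eq:AdL}
\left\{\begin{aligned}
d\theta_t &= p_t\,dt,\\
dp_t &= -\nabla V(\theta_t)\,dt - \xi_t p_t\,dt + \sqrt2\,A(\theta_t)^{1/2}dW_t,\\
d\xi_t &= \eta^{-1}\left(p_tp_t^T - \Id\right)dt.
\end{aligned}\right.
\end{equation}
In eAdL, the friction is $\sum_{k=0}^K \xi_{k,t}f_k(\theta_t)$ for given functions~$f_0,\dots,f_K$, and
\[
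d\xi_{k,t} = \eta_k^{-1}f_k(\theta_t)\left(p_tp_t^T-\Id\right)dt.
\]
We assume that $\sum_k c_kf_k = 1$ for some real numbers~$c_k$, which is the case for piecewise constant and piecewise polynomial bases. AdL corresponds to $K=0$ and $f_0=1$.

When $A = \sum_k A_kf_k$ with constant matrices~$A_k$, there is an invariant probability measure under which $\theta\sim\pi$, $p\sim\tau$ and $\xi_k = A_k+\eta_k^{-1/2}\zeta_k$ are independent, the~$\zeta_k$ being GOE matrices. This is Theorem~1 of~\cite{SS21}, restricted to symmetric frictions. We refer to this situation as the \emph{Gaussian case}. It includes AdL with constant~$A$.

\subsection{A pathwise inequality}
\label{sec:pathwise}

Set $Y = \sum_k c_k\eta_k\xi_k$. Whatever the function~$A$,
\begin{equation}
\label{eq:integrator}
\theta_t-\theta_0 = \int_0^t p_s\,ds, \qquad Y_t - Y_0 = \int_0^t\left(p_sp_s^T-\Id\right)ds.
\end{equation}
By the Cauchy--Schwarz inequality, $(e\cdot(\theta_t-\theta_0))^2 \leq t\int_0^t(e\cdot p_s)^2ds$ for every~$e\in\R^d$. Therefore, for all~$t>0$,
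\begin{equation}
\label{eq:cone}
Y_t-Y_0 \geq \frac1t(\theta_t-\theta_0)(\theta_t-\theta_0)^T - t\,\Id.
\end{equation}
The scalar counterpart of this inequality appears in Herzog's description of the support of the transition kernel of scalar AdL, see Proposition~2.23 in~\cite{Herzog18}. In the Gaussian case,
\begin{equation}
\label{eq:GOE}
Y - \E Y = \sqrt{\overline\eta}\,\zeta \quad\text{with $\zeta$ a GOE matrix}, \qquad \overline\eta = \sum_{k=0}^K c_k^2\eta_k.
\end{equation}

The splitting schemes of~\cite{SS21} for AdL and eAdL also satisfy~\eqref{eq:cone} exactly, at times~$t\in\dt\,\mathbb{N}$. Indeed, if~$p$ and~$\widetilde p$ are the momenta just before and just after the stochastic gradient is applied, one step changes~$\theta$ and~$Y$ by
\[
\frac{\dt}{2}\left(p+\widetilde p\right) \qquad\text{and}\qquad \frac{\dt}{2}\left(pp^T-\Id\right)+\frac{\dt}{2}\left(\widetilde p\,\widetilde p^{\,T}-\Id\right).
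\]
This is~\eqref{eq:integrator} for a piecewise constant momentum. The time step, the batch size and the law of the gradient noise play no role.

\subsection{Exactness forces integral feedback}
\label{sec:exact}

We call \emph{thermostat} any non-explosive diffusion $(\theta_t,p_t,z_t)\in\R^d\times\R^d\times\R^q$ with $d\theta_t = p_t\,dt$, whose generator $\cL = b\cdot\nabla + D:\nabla^2$ has continuous coefficients of at most polynomial growth. The number~$q$ of auxiliary variables is arbitrary, and they may be driven by noise. An unknown gradient noise adds a term $S:\nabla_p^2$ to the generator, with~$S\geq0$. We say that the thermostat is \emph{exact for} a constant matrix~$S$ if there is a probability measure
\[
\nu_S = \rme^{-u_S(\theta,z)}\,d\theta\,\tau(dp)\,dz
\]
such that
\begin{equation}
\label{eq:exact}
\forall\phi\in C_c^\infty, \qquad \int\left(\cL\phi + S:\nabla_p^2\phi\right)d\nu_S = 0.
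\end{equation}
We require that~$\nu_S$ has moments of all orders, and that~$u_S$ is smooth with first and second derivatives of at most polynomial growth. The essential requirement is that the momenta are standard Gaussian and independent of the other variables, as they are for AdL.

\begin{proposition}
\label{prop:integrator}
Suppose that a thermostat is exact for~$0$ and for a family of matrices which spans~$\Sym$. Then there is a smooth function~$Y(\theta,z)\in\Sym$ for which~\eqref{eq:integrator} and~\eqref{eq:cone} hold almost surely. They hold from any initial condition, and also after independent noise is added to the momenta.
\end{proposition}

This is a stochastic analogue of the internal model principle of control theory~\cite{FW76}, according to which constant disturbances can only be rejected by an integrator.

\begin{proof}
Fix~$S$ in the family and set $w = u_0-u_S$, so that $\nu_S = \rme^w\nu_0$ and $\nabla_pw=0$. By the growth and moment conditions, a cut-off argument allows us to take $\phi=w$ in~\eqref{eq:exact} for~$\nu_S$, and $\phi=\rme^w$ in~\eqref{eq:exact} for~$\nu_0$. This gives
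\[
\int\cL w\,d\nu_S = 0, \qquad \int\left(\cL w+\nabla w^TD\nabla w\right)d\nu_S = 0.
\]
Since $D\geq0$ is continuous and~$\nu_S$ has a positive density, $D\nabla w=0$ everywhere. Hence $\cL(\phi\,\rme^w) = \rme^w(\cL\phi+\phi\,\cL w)$ for $\phi\in C_c^\infty$. Using~\eqref{eq:exact} for~$\nu_0$, then for~$\nu_S$, and integrating by parts in~$p$, we obtain
\[
\int\phi\,\cL w\,d\nu_S = -\int\cL\phi\,d\nu_S = \int S:\nabla_p^2\phi\,d\nu_S = \int\phi\;S:\left(pp^T-\Id\right)d\nu_S.
\]
Thus $\cL w = S:(pp^T-\Id)$. The martingale in It\^o's formula for~$w$ vanishes because $D\nabla w=0$. Neither fact is affected by adding a second order term in~$p$ to~$\cL$. Finally, extract a basis~$(S_j)$ of~$\Sym$ from the family, with associated functions~$w_j$, and define~$Y$ by $S_j:Y=w_j$.
\end{proof}

\section{Lower bounds on mixing and relaxation times}
\label{sec:lower}

We bound the distance to equilibrium in total variation in Section~\ref{sec:TV}, and prove~\eqref{eq:main} in Section~\ref{sec:tradeoff}. Both results are stated in the following framework. It covers each of the dynamics and schemes of Section~\ref{sec:setting}, with any invariant probability measure it may have.

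\begin{assumption}
\label{ass:cone}
The process~$(X_t)$, indexed by~$\R_+$ or by~$\dt\,\mathbb{N}$, is Markov and stationary, with law~$\nu$ and transition operators~$P_t$. There are measurable functions~$\theta$ and~$Y$ of the state, with values in~$\R^d$ and~$\Sym$, such that $\theta_t=\theta(X_t)$ and $Y_t=Y(X_t)$ satisfy~\eqref{eq:cone} almost surely for each~$t>0$.
\end{assumption}

\subsection{Convergence in total variation}
\label{sec:TV}

\begin{theorem}
\label{th:TV}
Under Assumption~\ref{ass:cone}, for every~$t>0$,
\[
\int \sup_B\left|P_t(x,B)-\nu(B)\right|\nu(dx) \geq \frac12\,\mathbb{P}\left(|\theta-\theta'|>t\right),
\]
where~$\theta,\theta'$ are independent samples of the position under~$\nu$.
\end{theorem}

The mixing time is therefore at least the typical distance between two samples. If the position is standard Gaussian under~$\nu$, the average distance to equilibrium is still at least $1/2-o(1)$ at time~$\sqrt d$.

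\begin{proof}
Let~$\mathcal{C}$ be the set of pairs of states~$(x,x')$ such that
\[
Y(x')-Y(x) \geq t^{-1}\delta\delta^T - t\,\Id, \qquad \delta=\theta(x')-\theta(x).
\]
Since $(X_0,X_t)\in\mathcal{C}$ almost surely, the left hand side of the claimed inequality is at least $\nu\otimes\nu(\mathcal{C}^c)$. If both~$(x,x')$ and~$(x',x)$ belong to~$\mathcal{C}$, adding the two inequalities gives $\delta\delta^T\leq t^2\Id$, that is $|\delta|\leq t$. Hence $\nu\otimes\nu(|\delta|>t)\leq2\,\nu\otimes\nu(\mathcal{C}^c)$.
\end{proof}

\subsection{The trade-off between sampling and adaptation}
\label{sec:tradeoff}

Let $R^2 = \E|\theta_0-\E\theta_0|^2$ be the trace of the covariance of the position, and assume that $0<R<\infty$. We define
\[
\tpos = \inf\left\{t \,:\, \E|\theta_t-\theta_0|^2\geq R^2\right\}, \qquad
\trel = \inf\left\{t \,:\, \|P_t\|_{L^2_0(\nu)\to L^2_0(\nu)}\leq\frac12\right\}.
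\]
Since
\begin{equation}
\label{eq:autocorrelation}
\E\left[(\theta_0-\E\theta_0)\cdot(\theta_t-\E\theta_0)\right] = R^2-\frac12\E|\theta_t-\theta_0|^2,
\end{equation}
$\tpos$ is the first time at which the normalized autocorrelation of the position drops to~$1/2$. In particular, $\tpos\leq\trel$.

\begin{theorem}
\label{th:lower}
Suppose that Assumption~\ref{ass:cone} holds and that $\trel<\infty$. Then
\begin{equation}
\label{eq:lower_general}
\tpos\,\trel \geq \frac{R^2}{13+2\log_2d}.
\end{equation}
If moreover~$Y$ has the Gaussian law~\eqref{eq:GOE}, then
\begin{equation}
\label{eq:speed_limit}
\forall t>0, \qquad \E|\theta_t-\theta_0|^2 \leq t^2+2t\sqrt{2\overline\eta d},
\end{equation}
and
\begin{equation}
\label{eq:lower_GOE}
\trel\geq\frac{\sqrt{\overline\eta d}}{7}, \qquad \tpos\,\trel\geq\frac{R^2}{21}.
\end{equation}
\end{theorem}

The two bounds involving~$\overline\eta$ explain why no tuning helps. A small~$\overline\eta$ prevents the positions from moving, and a large one prevents the friction from relaxing. Inequality~\eqref{eq:lower_general} needs no information on the law of~$Y$, which matters since the invariant measure is unknown for a general covariance or a positive time step.

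\begin{proof}
Fix a time~$T$ such that $\|P_T\|_{L^2_0(\nu)\to L^2_0(\nu)}\leq1/2$. We repeatedly use the consequence $Y_t\geq Y_0-t\,\Id$ of~\eqref{eq:cone}.

We first check that $Y\in L^2(\nu)$, by a variant of the argument of~\cite{GM83}. For a unit vector~$e$, let~$F$ be the distribution function of~$e^TYe$. The events $\{e^TY_0e>r+T\}$ and $\{e^TY_Te\leq r\}$ are disjoint up to a null set, and their indicators have correlation at most~$1/2$ in absolute value. This implies that
\[
4F(r)\left(1-F(r+T)\right)\leq F(r+T)\left(1-F(r)\right).
\]
Hence $1-F(r+T)\leq(1-F(r))/2$ for large~$r$, and $F(r)\leq F(r+T)/2$ for large~$-r$. Thus~$e^TYe$ has exponential tails for every~$e$, and $Y\in L^2(\nu)$.

Set $Z=Y-\E Y$. Taking largest eigenvalues in~\eqref{eq:cone} and using stationarity,
\begin{equation}
\label{eq:msd}
\E|\theta_t-\theta_0|^2\leq t^2+t\left(\E\lambda_{\max}(Z)+\E\lambda_{\max}(-Z)\right).
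\end{equation}
Let $\ell=\lceil\log_2(4\sqrt d)\rceil$. Conditioning the inequality $Z_{\ell T}\geq Z_0-\ell T\,\Id$ on~$X_0$, and separately on~$X_{\ell T}$, gives
\[
(P_T^*)^\ell Z-\ell T\,\Id \leq Z \leq P_T^\ell Z+\ell T\,\Id \qquad \nu\text{-almost everywhere},
\]
where~$P_T$ and its adjoint act entrywise. Therefore $|Z|_\op\leq\ell T+|P_T^\ell Z|+|(P_T^*)^\ell Z|$. Since $|Z|\leq\sqrt d\,|Z|_\op$, the finite number $\omega=(\E|Z|_\op^2)^{1/2}$ satisfies
\[
\omega\leq\ell T+2\cdot2^{-\ell}\sqrt d\,\omega\leq\ell T+\frac{\omega}{2}.
\]
So $\omega\leq2\ell T$, and~\eqref{eq:msd} gives $\E|\theta_t-\theta_0|^2\leq t^2+4\ell\,tT$. Passing to the infima which define~$\tpos$ and~$\trel$, we find
\[
R^2\leq\tpos^2+4\ell\,\tpos\trel\leq(1+4\ell)\,\tpos\trel.
\]
This proves~\eqref{eq:lower_general}, as $\ell\leq3+\frac12\log_2d$.

Suppose now that $Z=\sqrt{\overline\eta}\,\zeta$. For unit vectors~$e,e'$,
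\[
\E\left(e^T\zeta e-e'^T\zeta e'\right)^2 = 2\left(1-(e\cdot e')^2\right)\leq2|e-e'|^2.
\]
The Sudakov--Fernique comparison with the process $\sqrt2\,g\cdot e$, where $g\sim\tau$, gives the classical bound $\E\lambda_{\max}(\pm\zeta)\leq\sqrt{2d}$. Inserting it in~\eqref{eq:msd} proves~\eqref{eq:speed_limit}.

Next, $Z\leq P_TZ+T\,\Id$. Ordered eigenvalues are monotone for the order on~$\Sym$, so the positive part of~$Z$ satisfies $|Z_+|\leq|P_TZ|+T\sqrt d$. By symmetry, $\|Z_+\|=\|Z\|/\sqrt2$, while $\|Z\|^2=\overline\eta\,d(d+1)/2$. Hence
\[
T\geq\left(\frac{1}{\sqrt2}-\frac12\right)\frac{\|Z\|}{\sqrt d}\geq\frac{\sqrt{\overline\eta d}}{7}.
\]
Since $14\sqrt2<20$, \eqref{eq:speed_limit} now implies $R^2\leq\tpos^2+20\,\tpos\trel\leq21\,\tpos\trel$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

We now estimate~$\tpos$ and~$\trel$ from above, for a constant noise covariance and an arbitrary space of frictions. The estimates and the resulting choice of parameters are given in Section~\ref{sec:upper_statement}. Section~\ref{sec:generator} describes the generator, and Section~\ref{sec:hypocoercivity} contains the proof.

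\subsection{Estimates for a general space of frictions}
\label{sec:upper_statement}

Let~$\sS$ be a subspace of~$\Sym$ with orthonormal basis $E_1,\dots,E_N$. We replace the last equation of~\eqref{eq:AdL} by its orthogonal projection onto~$\sS$, and consider frictions $\xi\in A+\sS$. This is the relevant state space when $\Sigma\in\sS$ and $\xi_0=\gamma\Id$. The space~$\sS$ enters our estimates only through
\[
v=\left|\sum_{k=1}^NE_k^2\right|_\op.
\]
One has $v=1/d$ for multiples of the identity, $v=1$ for diagonal matrices, and $v=(d+1)/2$ for $\sS=\Sym$. The choice $\sS=\{0\}$, for which $v=0$, is Langevin dynamics with known covariance. In the scalar case, our~$\eta$ is the one of~\cite{SS21} divided by~$d$.

\begin{assumption}
\label{ass:V}
The matrix~$A$ is constant, with $a\,\Id\leq A\leq\overline a\,\Id$ and $a>0$. The function~$V$ is smooth with $|\nabla^2V|_\op\leq M$, and there is $m>0$ such that $m\,\mathrm{Var}_\pi(\varphi)\leq\int|\nabla\varphi|^2d\pi$ for all $\varphi\in H^1(\pi)$.
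\end{assumption}

The Poincar\'e inequality implies that~$\pi$ has moments of all orders. Integrations by parts give $\mathrm{Cov}_\pi(\theta_i,\partial_iV)=1$ and $\int(\partial_iV)^2d\pi=\int\partial_i^2V\,d\pi\leq M$. Hence
\begin{equation}
\label{eq:moments}
\frac1M\leq\mathrm{Var}_\pi(\theta_i)\leq\frac1m, \qquad \int|\nabla V|^2d\pi\leq Md.
\end{equation}
From now on, $\nu$ is the invariant measure under which $\theta\sim\pi$, $p\sim\tau$ and $\sqrt\eta\,(\xi-A)$ are independent, the last variable being standard Gaussian in~$\sS$. The letter~$C$ denotes numerical constants.

\begin{theorem}
\label{th:upper}
Suppose that Assumption~\ref{ass:V} holds, and set $\kappa=\overline a^2+M+v/\eta$. Then
\[
\tpos\leq C\,\frac{\kappa}{a\,m}, \qquad \trel\leq C\,\frac{\kappa}{a}\max\left(\frac1m,\eta\right).
\]
\end{theorem}

Together with Theorem~\ref{th:lower}, this determines the dependence on the dimension.

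\begin{corollary}
\label{cor:sharp}
Suppose that Assumption~\ref{ass:V} holds with $m=1$, and that $A=\gamma\Id+S$ with $S\in\sS$ and $0\leq S\leq\sigma\Id$. The following estimates hold up to factors which depend only on~$M$ and~$\sigma$.
\begin{enumerate}
\item[(i)] If~$\sS$ is a space of block diagonal matrices whose largest block has size~$d_\star$, then
\[
\inf_{\gamma,\eta>0}\trel\asymp\sqrt{d_\star}.
\]
In particular, the optimum is of order~$1$ for diagonal AdL and of order~$\sqrt d$ for matrix AdL.
\item[(ii)] If $\sS=\Sym$, $1\leq\eta\leq d$ and $\gamma=\sqrt{d/\eta}$, then $\tpos\asymp\sqrt{d/\eta}$ and $\trel\asymp\sqrt{d\eta}$.
\end{enumerate}
\end{corollary}

In~(i), each block ranges over all symmetric matrices of its size.

\begin{proof}
Take $a=\gamma$ and $\overline a=\gamma+\sigma$. In case~(i), $v=(d_\star+1)/2$, and Theorem~\ref{th:upper} with $\eta=1$ and $\gamma=\sqrt{d_\star}$ gives the upper bound. For the lower bound, apply~\eqref{eq:lower_GOE} in dimension~$d_\star$ to the coordinates of~$\theta$ in the largest block and to the corresponding block of~$\eta\xi$. By~\eqref{eq:moments}, this gives $\trel^2\geq d_\star/(21M)$. In case~(ii), Theorem~\ref{th:upper} gives both upper bounds. The lower bounds follow from them and from $\tpos\trel\geq d/(21M)$.
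\end{proof}

\subsection{Structure of the generator}
\label{sec:generator}

We center~$Y$ by setting $Y=\eta(\xi-A)=\sum_ky_kE_k$, and write $\partial_k=\partial_{y_k}$. The generator is $\cL=\cT+\cLFD$, with
\[
\cT=p\cdot\nabla_\theta+\sum_{k=1}^N\left(p^TE_kp-\Tr E_k\right)\partial_k-\left(\nabla V+\eta^{-1}Yp\right)\cdot\nabla_p,
\qquad
\cLFD=A:\nabla_p^2-(Ap)\cdot\nabla_p.
\]
The density of~$\nu$ is proportional to~$\rme^{-U}$, where $U=V+|p|^2/2+|y|^2/(2\eta)$. Both~$\cT U$ and the divergence of the vector field~$\cT$ are equal to~$-\eta^{-1}\Tr Y$, so~$\cT$ is antisymmetric in~$L^2(\nu)$. Moreover, $\cLFD=-\nabla_p^*A\nabla_p$. By Appendix~\ref{app:core}, $C_c^\infty$ is a core for~$\cL$, and the domain~$D(\cL)$ contains the polynomials.

Let~$\Pi$ denote integration in~$p$ against~$\tau$, and set $f^\perp=f-\Pi f$. The Gaussian Poincar\'e inequality gives
\begin{equation}
\label{eq:dissipation}
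\forall f\in D(\cL), \qquad \langle\cL f,f\rangle\leq-a\|f^\perp\|^2.
\end{equation}

\paragraph{Hermite polynomials in the momenta.} For a tensor~$B$ of order~$j$, set
\[
H_j(B)=\sum_{i_1,\dots,i_j}B_{i_1\dots i_j}\,\partial_{p_{i_1}}^*\cdots\partial_{p_{i_j}}^*\mathbf{1}.
\]
Thus $H_1(e)=e\cdot p$ and $H_2(B)=p^TBp-\Tr B$. Polynomials of different orders are orthogonal in~$L^2(\tau)$, and $\int|H_j(B)|^2d\tau\leq j!\,|B|^2$, with equality for symmetric tensors. For $e\in\R^d$ and $E,E'\in\Sym$, Wick's formula reads
\begin{equation}
\label{eq:Wick}
\begin{aligned}
H_1(e)H_2(E)&=H_3(e\otimes E)+2H_1(Ee),\\
H_2(E)H_2(E')&=H_4(E\otimes E')+4H_2(EE')+2E:E'.
\end{aligned}
\end{equation}

\paragraph{Functions of the position and the friction.} If $u=u(\theta,y)$, then
\[
\cT u=H_1(\nabla_\theta u)+H_2\Big(\sum_kE_k\partial_ku\Big).
\]
Therefore,
\begin{equation}
\label{eq:K}
\Pi\cT u=0, \qquad \|\cT u\|^2=\langle u,\cK u\rangle, \qquad \cK=\nabla_\theta^*\nabla_\theta+2\nabla_y^*\nabla_y.
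\end{equation}
The operator~$\cK$ is essentially self-adjoint on $C_c^\infty(\R^{d+N})$, see Section~3.2 in~\cite{BGL14}. By tensorization of Poincar\'e inequalities, $\cK\geq\lambda$ on functions with mean zero, where
\[
\lambda=\min(m,1/\eta).
\]
The dependence on the space of frictions comes entirely from the next estimate, which is proved in Appendix~\ref{app:Q}. We write $\nabla=(\nabla_\theta,\nabla_y)$.

\begin{lemma}
\label{lem:Q}
For $u\in C_c^\infty(\R^{d+N})$, set $\cQ u=(\cT-\cLFD)\cT u+\cK u$. Then $\Pi\cQ u=0$, and
\[
\|\cQ u\|^2\leq C\left(\|\cK u\|^2+v\|\nabla_y\nabla u\|^2+\kappa\|\nabla u\|^2\right), \qquad \|\nabla_y\nabla u\|\leq\|\cK u\|.
\]
\end{lemma}

In particular, $\cT$ and~$\cQ$ extend continuously to~$D(\cK)$ with its graph norm, and~\eqref{eq:K} and Lemma~\ref{lem:Q} remain valid there. Integration by parts and density then give, for $f\in D(\cL)$ and $u\in D(\cK)$,
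\begin{equation}
\label{eq:ibp}
\langle\cL f,u\rangle=-\langle f^\perp,\cT u\rangle, \qquad
\langle\cL f,\cT u\rangle=\langle\Pi f,\cK u\rangle-\langle f^\perp,\cQ u\rangle.
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}
\label{sec:hypocoercivity}

\paragraph{Relaxation time.} We use the modified norm of Dolbeault, Mouhot and Schmeiser~\cite{DMS15}, with a shift adapted to the spectral gap as in~\cite{LSS20,FLL26}. Define $\cR=\cT(\lambda+\cK)^{-1}\Pi$. By~\eqref{eq:K} and spectral calculus, $\cR=(1-\Pi)\cR\Pi$ has norm at most~$1/(2\sqrt\lambda)$.

Consider $f\in D(\cL)\cap L^2_0(\nu)$ and $u=(\lambda+\cK)^{-1}\Pi f$. Spectral calculus gives
\[
\langle\Pi f,\cK u\rangle\geq\frac12\|\Pi f\|^2, \qquad \|\cK u\|\leq\|\Pi f\|, \qquad \|\nabla u\|^2\leq\frac{\|\Pi f\|^2}{4\lambda}.
\]
Since $m\leq M$, we have $\lambda(1+v)\leq\kappa$. Lemma~\ref{lem:Q} therefore gives $\|\cQ u\|\leq\Lambda\|\Pi f\|$, where $\Lambda^2=C_1\kappa/\lambda$ and~$C_1\geq1$ is a numerical constant.

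Next, set $w=(\lambda+\cK)^{-1}\Pi\cL f$, so that $\cR\cL f=\cT w$. By~\eqref{eq:K} and the first identity in~\eqref{eq:ibp},
\[
\|\cT w\|^2\leq\langle\cL f,w\rangle=-\langle f^\perp,\cT w\rangle.
\]
Hence $\|\cR\cL f\|\leq\|f^\perp\|$. With the second identity in~\eqref{eq:ibp}, we obtain
\begin{equation}
\label{eq:cross}
\begin{aligned}
\langle\cL f,\cR f\rangle+\langle f,\cR\cL f\rangle
&\geq\frac12\|\Pi f\|^2-\Lambda\|\Pi f\|\|f^\perp\|-\|f^\perp\|^2\\
&\geq\frac14\|\Pi f\|^2-(1+\Lambda^2)\|f^\perp\|^2.
\end{aligned}
\end{equation}

Introduce
\[
\mathscr{E}(f)=\frac12\|f\|^2-\delta\langle f,\cR f\rangle, \qquad \delta=\frac{a}{5/4+\Lambda^2}.
\]
As $\Lambda^2\geq a^2/\lambda$, we have $\delta\leq a/(2\Lambda)\leq\sqrt\lambda/2$, so that $\frac38\|f\|^2\leq\mathscr{E}(f)\leq\frac58\|f\|^2$. By~\eqref{eq:dissipation} and~\eqref{eq:cross} applied to~$P_tf$,
\[
\frac{d}{dt}\mathscr{E}(P_tf)\leq-\frac\delta4\|P_tf\|^2\leq-\frac{2\delta}{5}\mathscr{E}(P_tf).
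\]
It follows that $\|P_tf\|^2\leq\frac53\rme^{-2\delta t/5}\|f\|^2$, and this extends to~$L^2_0(\nu)$ by density. Since $\Lambda\geq1$, we conclude that $\trel\leq5/\delta\leq12\Lambda^2/a$, which is the claimed bound.

\paragraph{Decorrelation of the positions.} Let $\varphi_i=\theta_i-\E_\pi\theta_i$ and $u_i=\cK^{-1}\varphi_i$. The function~$u_i$ depends only on~$\theta$, so that $\nabla_y\nabla u_i=0$ and $\|\cT u_i\|^2=\|\nabla u_i\|^2\leq\|\varphi_i\|^2/m$. Lemma~\ref{lem:Q} gives $\|\cQ u_i\|^2\leq C\kappa\|\varphi_i\|^2/m$. Moreover, by~\eqref{eq:dissipation},
\[
\int_0^\infty\|(P_s\varphi_i)^\perp\|^2ds\leq\frac{\|\varphi_i\|^2}{2a}.
\]
Integrating the second identity of~\eqref{eq:ibp} in time,
\[
\begin{aligned}
\int_0^t\langle P_s\varphi_i,\varphi_i\rangle\,ds
&=\langle P_t\varphi_i-\varphi_i,\cT u_i\rangle+\int_0^t\langle(P_s\varphi_i)^\perp,\cQ u_i\rangle\,ds\\
&\leq\left(\frac{2}{\sqrt m}+\sqrt{\frac{C\kappa t}{am}}\right)\|\varphi_i\|^2.
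\end{aligned}
\]
When $t<\tpos$, the sum over~$i$ of the left hand sides is at least~$tR^2/2$ by~\eqref{eq:autocorrelation}. Since $\sum_i\|\varphi_i\|^2=R^2$, this implies $t\leq C(m^{-1/2}+\kappa/(am))$. The first term is dominated by the second one because $\kappa\geq a^2+m\geq2a\sqrt m$. \qed

\section{Momentum autocorrelation in high dimension}
\label{sec:semicircle}

The speed limit~\eqref{eq:speed_limit} was obtained without using the equation for the momenta. We show here that matrix AdL nevertheless attains it. We take $\sS=\Sym$ and consider the stationary autocorrelation
\[
c(t)=\frac1d\,\E[p_0\cdot p_t].
\]

\begin{theorem}
\label{th:semicircle}
Under Assumption~\ref{ass:V}, with~$\zeta$ a GOE matrix, for every~$t\geq0$,
\begin{equation}
\label{eq:imaginary}
\left|c(t)-\frac1d\,\E\Tr\exp\left(-\frac{\rmi t\zeta}{\sqrt\eta}\right)\right|\leq t\sqrt{M+\overline a^2}+\frac{\sqrt{3(d+1)}}{2\eta}\,t^2.
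\end{equation}
Consider a sequence of models with $d\to\infty$ and $\eta(M+\overline a^2)/d\to0$. Then, for fixed $s>0$ and $t=s\sqrt{2\eta/d}$,
\begin{equation}
\label{eq:Bessel}
c(t)\longrightarrow\frac{J_1(2s)}{s}, \qquad
\frac{\E|\theta_t-\theta_0|^2}{t^2+2t\sqrt{2\eta d}}\longrightarrow\int_0^s\left(1-\frac rs\right)\frac{J_1(2r)}{r}\,dr,
\end{equation}
where~$J_1$ is the Bessel function of the first kind. The last integral tends to~$1$ as $s\to\infty$.
\end{theorem}

The constant~$2\sqrt2$ in~\eqref{eq:speed_limit} can thus not be improved. In this regime, about half of the eigenvalues of the friction $A+\zeta/\sqrt\eta$ are large and negative, so a frozen friction would be strongly unstable. According to~\eqref{eq:imaginary}, the feedback turns this random friction into an \emph{imaginary} one, which makes the momenta oscillate at frequencies of order~$\sqrt{d/\eta}$.

\begin{proof}
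Let~$w(y)$ be a polynomial with values in~$\mathbb{C}^d$. Since $\eta^{-1}y_k=\partial_k+\partial_k^*$, the first identity in~\eqref{eq:Wick} gives
\begin{equation}
\label{eq:one_particle}
\cL H_1(w)=H_1(\mathcal{B}w)+\mathcal{G}w, \qquad \mathcal{B}=\sum_kE_k(\partial_k-\partial_k^*),
\end{equation}
where
\[
\mathcal{G}w=-\nabla V\cdot w-H_1(Aw)+H_3\Big(\sum_k\partial_kw\otimes E_k\Big).
\]
The right hand side of~\eqref{eq:one_particle} is continuous from the Gaussian Sobolev space of order~1 in~$y$ to~$L^2(\nu)$. As~$\cL$ is closed, \eqref{eq:one_particle} holds on this space.

Let~$\mathcal{F}$ be the unitary operator which multiplies Hermite polynomials of degree~$j$ in~$y$ by~$\rmi^j$. It preserves means and the Sobolev norm, and satisfies $\mathcal{F}\partial_k\mathcal{F}^{-1}=-\rmi\partial_k$ and $\mathcal{F}\partial_k^*\mathcal{F}^{-1}=\rmi\partial_k^*$. Hence $\mathcal{F}\mathcal{B}\mathcal{F}^{-1}$ is the multiplication by~$-\rmi Y/\eta$. With~$(e_j)$ the canonical basis of~$\R^d$, the functions
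\[
w_t^j=\mathcal{F}^{-1}\left(\rme^{-\rmi tY/\eta}e_j\right)
\]
therefore solve $\partial_tw_t^j=\mathcal{B}w_t^j$ with $w_0^j=e_j$. By Duhamel's formula,
\begin{equation}
\label{eq:Duhamel}
P_tp_j-H_1(w_t^j)=\int_0^tP_{t-r}\,\mathcal{G}w_r^j\,dr.
\end{equation}

The three terms of~$\mathcal{G}w$ are orthogonal. The operator~$\mathcal{F}$ acts only on~$y$ and the matrix $\rme^{-\rmi rY/\eta}$ is unitary, so that, by~\eqref{eq:moments},
\[
\sum_j\|\nabla V\cdot w_r^j\|^2=\int|\nabla V|^2d\pi\leq Md, \qquad \sum_j\|Aw_r^j\|^2=|A|^2\leq\overline a^2d.
\]
The formula for the derivative of a matrix exponential gives $|\partial_k\rme^{-\rmi rY/\eta}|\leq r|E_k|/\eta=r/\eta$. The squared norms of the~$H_3$ terms thus sum to at most
\[
6\sum_{j,k}\|\partial_kw_r^j\|^2\leq\frac{6Nr^2}{\eta^2}=\frac{3d(d+1)r^2}{\eta^2}.
\]
We now pair~\eqref{eq:Duhamel} with~$p_j$, average over~$j$, and use the Cauchy--Schwarz inequality. This gives~\eqref{eq:imaginary}, since $\sum_j\E[p_jH_1(w_t^j)]=\E\Tr\rme^{-\rmi tY/\eta}$ and $Y/\eta=\zeta/\sqrt\eta$.

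For $t=s\sqrt{2\eta/d}$, the right hand side of~\eqref{eq:imaginary} tends to~0. By Wigner's theorem (Theorem~2.1.1 in~\cite{AGZ10}), the mean spectral measure of $\sqrt{2/d}\,\zeta$ converges to the semicircle law on~$[-2,2]$, whose Fourier transform is~$J_1(2s)/s$. This proves the first limit in~\eqref{eq:Bessel}. Moreover,
\[
\E|\theta_t-\theta_0|^2=2d\int_0^t(t-r)\,c(r)\,dr=2t\sqrt{2\eta d}\int_0^s\left(1-\frac rs\right)c\Big(r\sqrt{2\eta/d}\Big)\,dr.
\]
The second limit follows by dominated convergence, since $|c|\leq1$ and $t/\sqrt{\eta d}\to0$. Finally, $J_1(2r)/r$ is integrable on~$(0,\infty)$ with integral~1.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

A full friction matrix has a cost which faster linear algebra cannot remove. For a well conditioned target and noise of order~1, it multiplies the best relaxation time by~$\sqrt d$. By Proposition~\ref{prop:integrator} and~\eqref{eq:lower_general}, any other thermostat which is exact for all constant covariances can gain at most a factor of order~$\sqrt{\log d}$ over well tuned AdL. Block diagonal frictions, such as one block per layer of a neural network, only pay the square root of the size of the largest block. The factor disappears from the upper bound when the noise is already very strong. Indeed, if $a^2\geq dm$ and $\eta=1/m$, Theorem~\ref{th:upper} gives the same order for matrix AdL as for Langevin dynamics with known covariance.

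Our results also bear on the suggestion, made in~\cite{SS21}, to exploit the low rank of the noise covariance. Nonnegative matrices of rank one span~$\Sym$, even if they are required to be arbitrarily small. Exactness for all of them therefore already entails the full slowdown. Low rank can help an exact thermostat only if something is known about the directions of the noise.

Several points remain open. For the usual choice $\gamma=\eta=1$, in the setting of Corollary~\ref{cor:sharp}, our bounds place both time scales of matrix AdL between the orders~$\sqrt d$ and~$d$, without determining them. We do not know whether the logarithm in~\eqref{eq:lower_general} is needed. Our upper bounds concern the continuous dynamics with constant covariance, so the dependence of eAdL on the number of basis functions is not settled. Finally, the lower bounds do not apply to methods which estimate the covariance from the gradients themselves and keep a scalar feedback, such as the one of~\cite{Shang15}. Our results give a reason to consider such methods in high dimension.

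\appendix
\section{Technical estimates}

\subsection{Domain of the generator}
\label{app:core}

The argument is standard, see for instance~\cite{Delande26} for similar operators. By the Hessian bound, $V\leq V(\theta)+M/2$ on half of the unit ball centered at~$\theta$. As~$\rme^{-V}$ is integrable, $V$ tends to infinity at infinity, and so does~$U$. The function $\cL U=-\eta^{-1}\Tr Y+\Tr A-p^TAp$ is bounded above by a multiple of $1+U-\min U$, so the dynamics has a unique global solution. Since $\int\cL\phi\,d\nu=0$ for $\phi\in C_c^\infty$, Echeverr\'ia's theorem (Theorem~4.9.17 in~\cite{EK86}) shows that~$\nu$ is invariant. Thus~$(P_t)$ is a strongly continuous contraction semigroup on~$L^2(\nu)$, whose generator extends $(\cL,C_c^\infty)$.

To show that~$C_c^\infty$ is a core, it suffices to prove that any $h\in L^2(\nu)$ orthogonal to $(1-\cL)C_c^\infty$ vanishes. Such a function solves $(1+\cT-\cLFD)h=0$ in the sense of distributions. Modulo derivatives in~$p$,
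\[
[\partial_{p_i},\cT]=\partial_{\theta_i}+2\sum_k(E_kp)_i\,\partial_k, \qquad [\partial_{p_j},[\partial_{p_i},\cT]]=2\sum_k(E_k)_{ij}\,\partial_k.
\]
The~$E_k$ are linearly independent, so H\"ormander's condition holds and~$h$ is smooth. Let $\chi=\chi_0(U/L)$, where $\chi_0\in C_c^\infty(\R)$ equals~1 near~0. Testing the equation against~$\chi^2h$ gives
\[
\|\chi h\|^2+\|A^{1/2}\nabla_p(\chi h)\|^2=\int h^2\left(|A^{1/2}\nabla_p\chi|^2+\chi\,\cT\chi\right)d\nu.
\]
Both~$\nabla_p\chi$ and~$\cT\chi$ are uniformly~$\mathcal{O}(L^{-1/2})$ as $L\to\infty$, so $h=0$. Polynomials belong to~$D(\cL)$ by truncation, since the coefficients of~$\cL$ grow polynomially and~$\nu$ has moments of all orders.

\subsection{Proof of Lemma~\ref{lem:Q}}
\label{app:Q}

Set $g=\nabla_\theta u$, $G=\sum_kE_k\partial_ku$ and $\rho=\|\nabla_y\nabla u\|$. By orthonormality of the~$E_k$,
\[
\|\nabla u\|^2=\|g\|^2+\|G\|^2, \qquad \rho^2=\sum_k\left(\|\partial_kg\|^2+\|\partial_kG\|^2\right).
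\]
We apply $\cT-\cLFD$ to $\cT u=H_1(g)+H_2(G)$, using~\eqref{eq:Wick} and $\cLFD\cT u=-H_1(Ag)-2H_2(AG)$. The term of order~0 in the Hermite expansion is
\[
\Delta_\theta u-\nabla V\cdot g+2\Delta_yu-2\eta^{-1}Y:G=-\cK u.
\]
The other terms give
\begin{equation}
\label{eq:Q_expansion}
\begin{aligned}
\cQ u={}&H_1\Big(4\sum_kE_k\partial_kg-2G\nabla V-\eta^{-1}Yg+Ag\Big)\\
&+H_2\Big(\nabla_\theta^2u+4\sum_kE_k\partial_kG-2\eta^{-1}YG+2AG\Big)\\
&+2H_3\Big(\sum_k\partial_kg\otimes E_k\Big)+H_4\Big(\sum_kE_k\otimes\partial_kG\Big).
\end{aligned}
\end{equation}
In particular $\Pi\cQ u=0$, and it remains to bound the tensors in~\eqref{eq:Q_expansion}.

We use two elementary facts. First, the block matrix $(E_1,\dots,E_N)$ has operator norm~$\sqrt v$. For vectors or matrices $B,B_1,\dots,B_N$, this implies
\begin{equation}
\label{eq:row}
\Big|\sum_kE_kB_k\Big|^2\leq v\sum_k|B_k|^2, \qquad \sum_k|E_kB|^2\leq v|B|^2.
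\end{equation}
Second, let~$\alpha,\beta$ run over the coordinates of~$\theta$, or over those of~$y$. The commutation rule $[\partial_\alpha,\partial_\beta^*]=\partial_\alpha\partial_\beta U$ gives, for smooth compactly supported~$B_\alpha$,
\begin{equation}
\label{eq:Bochner}
\Big\|\sum_\alpha\partial_\alpha^*B_\alpha\Big\|^2=\sum_{\alpha,\beta}\langle\partial_\beta B_\alpha,\partial_\alpha B_\beta\rangle+\sum_{\alpha,\beta}\langle B_\alpha,(\partial_\alpha\partial_\beta U)B_\beta\rangle.
\end{equation}
The first sum on the right hand side is at most $\sum_{\alpha,\beta}\|\partial_\beta B_\alpha\|^2$.

\paragraph{Second derivatives.} Since~$\nu$ is a product measure,
\[
\|\cK u\|^2=\|\nabla_\theta^*\nabla_\theta u\|^2+4\|\nabla_y\nabla_\theta u\|^2+4\|\nabla_y^*\nabla_yu\|^2.
\]
Applying~\eqref{eq:Bochner} to $B_\alpha=\partial_\alpha u$ in each group of variables, we obtain
\[
\rho\leq\|\cK u\|, \qquad \|\nabla_\theta^2u\|^2\leq\|\cK u\|^2+M\|g\|^2.
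\]
The tensors inside~$H_3$ and~$H_4$ have norms at most~$\rho$, by orthonormality. By~\eqref{eq:row}, the sums $\sum_kE_k\partial_kg$ and $\sum_kE_k\partial_kG$ have norms at most~$\sqrt v\,\rho$.

\paragraph{Terms involving the friction.} For $B\in\{g,G\}$, we have $\|AB\|\leq\overline a\|\nabla u\|$. Moreover,
\[
\eta^{-1}YB=\sum_kE_k\partial_kB+\sum_k\partial_k^*(E_kB).
\]
The first sum has just been bounded. By~\eqref{eq:Bochner} and~\eqref{eq:row},
\[
\Big\|\sum_k\partial_k^*(E_kB)\Big\|^2\leq\sum_{k,l}\|E_k\partial_lB\|^2+\frac1\eta\sum_k\|E_kB\|^2\leq v\rho^2+\frac v\eta\|\nabla u\|^2.
\]

\paragraph{Term involving the force.} Multiplication by~$\partial_{\theta_i}V$ is the operator $\partial_{\theta_i}+\partial_{\theta_i}^*$. Hence
\[
G\nabla V=\sum_kE_k\partial_kg+\sum_i\partial_{\theta_i}^*(Ge_i).
\]
By~\eqref{eq:Bochner}, the squared norm of the last sum is at most $\|\nabla_\theta G\|^2+M\|G\|^2\leq\rho^2+M\|\nabla u\|^2$.

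Inserting these estimates in~\eqref{eq:Q_expansion} gives
\[
\|\cQ u\|^2\leq C\left(\|\cK u\|^2+v\rho^2+\left(\overline a^2+M+\frac v\eta\right)\|\nabla u\|^2\right),
\]
which concludes the proof. \qed

\end{document}
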